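\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf A multivariate analogue of Terrell's characterization:\\
maximal correlation in convex corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-3em}

\begin{abstract}
\noindent
Terrell's bound of one-half for the correlation of an ordered pair, and its
extension by Sz\'ekely and M\'ori, evaluate a maximal correlation for the
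uniform distribution on a simplex. We prove that the simplex is extremal among
all convex corners (the positive parts of unconditional convex bodies). If
$(X,Y)\in\RR^p\times\RR^q$ is uniformly distributed on a convex corner, then
the correlation of any function of $X$ with any function of $Y$ is at most
$\sqrt{pq/((p+1)(q+1))}$. The bound is attained if and only if the corner is
the convex hull of its intersections with the two coordinate subspaces.
For log-concave densities that are even in each coordinate of $X$, we obtain
the sharp bound $\sqrt{p/(p+1)}$, which is the constant in Nevzorov's
inequality for consecutive records.
\end{abstract}

{\footnotesize\noindent {\it MSC}: Primary 60E15; 62E10; Secondary 52A40; 62G30; 62H20.

\noindent {\it Key words and phrases}: maximal correlation; order statistics;
convex corner; unconditional convex body; Brascamp--Lieb inequality; Gibbs sampler.}

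\section{Introduction and main results}
\label{sec.1}

The maximal correlation of two random vectors $X$ and $Y$ is
\[
R(X,Y):=\sup_{f,g}\rho\big(f(X),g(Y)\big),
\]
where $\rho$ is Pearson's coefficient and $f(X)$, $g(Y)$ have finite positive
variances (Gebelein, 1941; R\'enyi, 1959). Order statistics supply one of the
few classical examples in which it can be computed. Write
$X_{1:n}\leq\cdots\leq X_{n:n}$ for the ordered values of $n$ independent
observations from a distribution $F$, and $U_{i:n}$ when $F$ is uniform on
$(0,1)$.

\begin{theo}[Terrell, 1983, for $n=2$; Sz\'ekely and M\'ori, 1985]
\label{theo.TSM}
For $1\leq i<j\leq n$,
\begin{equation}
\label{TSM}
\rho(X_{i:n},X_{j:n})\leq R(U_{i:n},U_{j:n})=\sqrt{\frac{i(n+1-j)}{j(n+1-i)}}
\end{equation}
whenever the left-hand side is defined. Equality holds exactly when $F$ is
rectangular.
\end{theo}

Nevzorov (1992) found the corresponding bound, $\sqrt{i/j}$, for the $i$-th and
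$j$-th records from a continuous distribution. L\'opez-Bl\'azquez and
Casta\~no-Mart\'inez (2006) treated sampling without replacement. Papadatos and
Xifara (2013) traced these results to a common source, the polynomial
regression property (PRP): the $k$-th conditional moment of either variable is
a polynomial of degree at most $k$ in the other. Papadatos (2022) then obtained
a sharp inequality of Terrell's type in a situation where the PRP fails, namely
for two draws with replacement from a finite population. His proof uses the
explicit form of the Hahn polynomials. Recent evaluations of maximal
correlations, such as those of B\"ucher and Staud (2024) and Chang and Chen
(2025), likewise concern particular joint laws.

This leaves the question of whether the constant in (\ref{TSM}) depends on such
explicit structure, or follows from a general property of the joint law. Order
statistics from a continuous distribution form a Markov chain, and $R$ is
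submultiplicative along Markov chains, so the upper bound in (\ref{TSM}) is the
product of its instances with $j=i+1$. These have a geometric meaning. The $i$
spacings below $U_{i:n}$ and the $n-i$ spacings above $U_{i+1:n}$ are jointly
uniform on the simplex $\{z\in[0,\infty)^n:z_1+\cdots+z_n\leq1\}$, and
(\ref{TSM}) gives the maximal correlation between these two blocks of
coordinates. We show that the upper bound needs only two properties of the
simplex.

\begin{defi}[Convex corner]
\label{def.corner}
A compact convex set $K\subset[0,\infty)^n$ with nonempty interior is a
\emph{convex corner} if $z\in K$ and $0\leq z'\leq z$ (coordinatewise) imply
$z'\in K$. Its gauge is $\|z\|:=\inf\{u>0:z\in uK\}$, $z\geq0$. When the
coordinates are divided into two blocks, $z=(x,y)$, we abbreviate
$\|x\|:=\|(x,0)\|$ and $\|y\|:=\|(0,y)\|$. We say that $K$ \emph{splits} if
\[
K=\{(x,y)\geq0:\ \|x\|+\|y\|\leq1\},
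\]
that is, if $K$ is the convex hull of $K\cap\{y=0\}$ and $K\cap\{x=0\}$.
\end{defi}

Our main result reads as follows.

\begin{theo}
\label{theo.main}
Let $p,q\geq1$, and let $(X,Y)$ be uniformly distributed on a convex corner
$K\subset\RR^p\times\RR^q$. Then
\begin{equation}
\label{main}
R(X,Y)\leq\sqrt{\frac{pq}{(p+1)(q+1)}},
\end{equation}
with equality if and only if $K$ splits. In that case $\rho(f(X),g(Y))$ equals
the bound if and only if $f(X)=c_1+d_1\|X\|$ and $g(Y)=c_2+d_2\|Y\|$ almost
surely, with $d_1d_2<0$.
\end{theo}

For $p=i$ and $q=n-i$, the constant is that of (\ref{TSM}) with $j=i+1$. For
$p=q=1$, the theorem says that Terrell's bound $1/2$ holds in every planar
convex corner and characterizes the triangles.

Theorem \ref{theo.main} applies equally to an unconditional convex body, that
is, one invariant under changes of sign of the coordinates. The signs of a
uniform point are then independent of each other and of the absolute values,
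so they do not affect $R$.

No computation of eigenfunctions is available at this level of generality. Even
in the plane, both regressions are linear only for triangles and rectangles.
When $p,q\geq2$, the sections of $K$ need not be nested, and there is in
general no reduction to a pair of real variables.

Our second result replaces uniformity by log-concavity and imposes monotonicity
on one block only.

\begin{theo}
\label{theo.one}
Let $X$ have a log-concave density on $(0,\infty)^p$. Let $Y$ be any random
vector such that, given $Y$, the vector $X$ has a density on $(0,\infty)^p$
that is nonincreasing in each coordinate. Then
\begin{equation}
\label{one}
R(X,Y)\leq\sqrt{\frac{p}{p+1}}.
\end{equation}
Consequently, (\ref{one}) holds whenever $(X,Y)$ has a log-concave density on
$\RR^p\times\RR^q$ that is even in each of its first $p$ arguments. In both
statements the constant is best possible.
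\end{theo}

Equality in (\ref{one}) occurs when $X$ consists of the first $p$ increments of
the exponential record sequence and $Y$ is the next record. Theorem
\ref{theo.one} thus extends Nevzorov's bound in the way that Theorem
\ref{theo.main} extends (\ref{TSM}). The closest earlier inequality known to us
is due to Natarovskii, Rudolf and Sprungk (2021). They proved that the simple
slice sampler has spectral gap at least $1/(p+1)$ for a class of densities on
$\RR^p$ that includes the strictly radially decreasing log-concave ones. In
their setting the conditional laws of $X$ are uniform on a nested family of
sets.

The proof of Theorem \ref{theo.main}, in Section \ref{sec.2}, transfers the
problem to the boundary of $K$. Mean conditional variances are expressed
exactly as boundary integrals. The variance of a regression function is bounded
by another boundary integral, through the Brascamp--Lieb inequality in
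logarithmic coordinates. Comparing these integrals gives a quadratic inequality
for $R^2/(1-R^2)$, whose smaller root corresponds to (\ref{main}). Theorem
\ref{theo.one} is proved in Section \ref{sec.3}. Section \ref{sec.4} contains
applications to ordered random variables and to the Gibbs sampler.

\section{Proof of Theorem \ref{theo.main}}
\label{sec.2}

It costs nothing to allow Dirichlet weights. In this section
$K\subset\RR^k\times\RR^l$ is a convex corner, $p_1,\ldots,p_k$ and
$q_1,\ldots,q_l$ are positive numbers, and
\begin{equation}
\label{weights}
\mu_1(dx)=C\prod_{i=1}^k x_i^{p_i-1}\,dx,\qquad
\mu_2(dy)=\prod_{j=1}^l y_j^{q_j-1}\,dy .
\end{equation}
The constant $C$ is chosen so that $(\mu_1\otimes\mu_2)(K)=1$, and the law of
$(X,Y)$ is the restriction of $\mu_1\otimes\mu_2$ to $K$. We put
\[
p=p_1+\cdots+p_k,\qquad q=q_1+\cdots+q_l,\qquad n=p+q.
\]
In the uniform case, $p=k$ and $q=l$. Points with a zero coordinate form a null
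set and are ignored. Products, roots and exponentials of vectors are taken
coordinatewise.

Let $K_y=\{x:(x,y)\in K\}$ and $V(y)=\mu_1(K_y)$, so that $Y$ has law
$V\,d\mu_2$. For a bounded Borel function $f$, set
\[
Pf(y)=\frac1{V(y)}\int_{K_y}f\,d\mu_1 .
\]
This version of $\E(f(X)\mid Y=y)$ is defined at \emph{every} point $(x,y)$ of
$K$ with positive coordinates, including boundary points, because $K_y$ contains
the box $[0,x]$. We define $Qg(x)=\E(g(Y)\mid X=x)$ in the same way. The
operators $P$ and $Q$ extend to mutually adjoint contractions between $L^2(X)$
and $L^2(Y)$, and $R(X,Y)^2$ is the norm of $QP$ on the functions of mean zero.

We use polar coordinates $x=r\theta$, $y=t\omega$, with
$\|\theta\|=\|\omega\|=1$. By homogeneity there are finite measures $\nu_1$,
$\nu_2$ such that
\[
\mu_1(dx)=r^{p-1}dr\,\nu_1(d\theta),\qquad \mu_2(dy)=t^{q-1}dt\,\nu_2(d\omega).
\]
For fixed $(\theta,\omega)$, the function $N(u)=\|(u\theta,\omega)\|$, $u\geq0$,
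is convex and nondecreasing, and
\begin{equation}
\label{N}
\max\{1,u\}\leq N(u)\leq1+u .
\end{equation}
The outer boundary $\Sigma=\{(x,y)>0:\|(x,y)\|=1\}$ consists of the points
$(r(z)\theta,t(z)\omega)$, $z\in\RR$, where
\[
t(z)=1/N(e^z),\qquad r(z)=e^z/N(e^z).
\]
We equip $\Sigma$ with the measure
\[
d\sigma=r(z)^p\,t(z)^q\,dz\,\nu_1(d\theta)\,\nu_2(d\omega).
\]
If a general point is written as $u\zeta$, with $u>0$ and $\zeta\in\Sigma$, then
$\mu_1\otimes\mu_2$ becomes $u^{n-1}du\,\sigma(d\zeta)$. The gauge is convex and
homogeneous, so it is differentiable at $\sigma$-almost every $(x,y)\in\Sigma$.
Its gradient $(a,b)$ at such a point has nonnegative coordinates and satisfies
\begin{equation}
\label{support}
a\cdot x+b\cdot y=1,\qquad a\cdot x'+b\cdot y'\leq\|(x',y')\|\quad
\text{for all }(x',y')\geq0 .
\end{equation}
Define
\[
\tau=\tau(x,y):=a\cdot x=1-b\cdot y\in[0,1].
\]
In the above parametrization, $\tau=e^zN'(e^z)/N(e^z)$, and hence
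\begin{equation}
\label{ode}
(\log r)'=1-\tau,\qquad(\log t)'=-\tau .
\end{equation}

Finally, let $X^*$ be the largest multiple of $X$ for which $(X^*,Y)\in K$, and
let $Y^*$ be the largest multiple of $Y$ for which $(X,Y^*)\in K$. In integrals
over $\Sigma$, the functions $f$ and $Qg$ are evaluated at $x$, and $g$ and $Pf$
at $y$.

The next lemma rests on a variance identity familiar from survival analysis;
see Efron and Johnstone (1990). We prove the form that we need.

\begin{lem}[Boundary representation]
\label{lem.boundary}
For every Borel function $h\geq0$ on $\Sigma$,
\begin{equation}
\label{laws}
\int\tau h\,d\sigma=p\,\E h(X^*,Y),\qquad
\int(1-\tau)h\,d\sigma=q\,\E h(X,Y^*).
\end{equation}
For all bounded Borel functions $f$ and $g$,
\begin{align}
\int(1-\tau)(f-Pf)^2\,d\sigma&=q\,\E\big(f(X)-Pf(Y)\big)^2,\label{iso1}\\
\int\tau\,(Qg-g)^2\,d\sigma&=p\,\E\big(Qg(X)-g(Y)\big)^2.\label{iso2}
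\end{align}
\end{lem}

\begin{proof}
Put $L(\theta,y)=\max\{r:(r\theta,y)\in K\}$. Integrating first over the radius
of $x$ gives
\[
p\,\E h(X^*,Y)=\iint\!\int_0^1h\big(L(\theta,t\omega)\theta,t\omega\big)\,
L(\theta,t\omega)^p\,t^{q-1}\,dt\,d\nu_1\,d\nu_2 .
\]
Substitute $t=t(z)$. This function is monotone and Lipschitz, with limits $1$
and $0$ and derivative $-\tau t$. Wherever $\tau>0$, (\ref{support}) shows that
$L(\theta,t(z)\omega)=r(z)$. This proves the first formula in (\ref{laws}), and
the second follows by symmetry.

For (\ref{iso1}), fix $\omega$ and let $T(x)=\max\{t:(x,t\omega)\in K\}$, so
that $K_{t\omega}=\{T\geq t\}$. Put
\[
m_j(t)=\int_{\{T\geq t\}}f^j\,d\mu_1\quad(j=0,1,2),\qquad
\bar f(t)=\frac{m_1(t)}{m_0(t)}=Pf(t\omega),
\]
and
\[
S(t)=m_2(t)-\frac{m_1(t)^2}{m_0(t)}
=\int_{\{T\geq t\}}\big(f-\bar f(t)\big)^2d\mu_1 .
\]
The functions $L(\theta,\cdot)$ are concave and satisfy
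$1-\|y\|\leq L(\theta,y)\leq1$. They are therefore locally Lipschitz on
$\{y>0:\|y\|<1\}$, uniformly in $\theta$. It follows that
$m_0(t)=p^{-1}\int L(\theta,t\omega)^pd\nu_1$ is positive and locally Lipschitz
on $(0,1)$. Since $f$ is bounded, $m_1$ and $m_2$ are locally Lipschitz too.
Thus
\[
dS=dm_2-2\bar f\,dm_1+\bar f^{\,2}\,dm_0\qquad\text{on }(0,1).
\]
On this interval, $-dm_j$ is the image of the measure $f^jd\mu_1$ under $T$.
Consequently,
\[
S(t)-S(1-)=\int_{\{t\leq T<1\}}\big(f-\bar f(T)\big)^2d\mu_1 .
\]
As $m_j(1-)=m_j(1)$, the limit $S(1-)$ equals the integral of the same function
over $\{T=1\}$; both are zero if that set is null. We have shown that
\[
\int_{\{T\geq t\}}\big(f-\bar f(t)\big)^2d\mu_1
=\int_{\{T\geq t\}}\big(f-\bar f(T)\big)^2d\mu_1,\qquad0<t<1.
\]
Integration against $t^{q-1}dt\,\nu_2(d\omega)$ yields
$\E(f(X)-Pf(Y))^2=\E(f(X)-Pf(Y^*))^2$. By (\ref{laws}), this is (\ref{iso1}).
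The proof of (\ref{iso2}) is symmetric.
\end{proof}

For a function $h$ on $\Sigma$ we write
\[
|h|_\Sigma^2:=\int\tau(1-\tau)h^2\,d\sigma,\qquad\text{and we set}\qquad
\vartheta:=|1|_\Sigma^2 .
\]
The characterization in Theorem \ref{theo.main} will come from the number
$\vartheta$.

\begin{lem}[Planar sections]
\label{lem.slices}
We have $\vartheta\leq pq/(n+1)$, with equality if and only if $K$ splits.
\end{lem}

\begin{proof}
Fix $(\theta,\omega)$ and let $N'$ be the right derivative of $N$. The function
$\tau(z)=r(z)N'(e^z)$ takes values in $[0,1]$ and has locally bounded variation.
By (\ref{ode}),
\[
d\tau=\tau(1-\tau)\,dz+r(z)\,dN'(e^z),
\]
and the last term is a nonnegative measure because $N$ is convex. The weight
$m=r^pt^q$ satisfies $m'=(p-n\tau)m$. By (\ref{N}), it decays exponentially at
$\pm\infty$. Integration by parts gives
\[
\int m\,d\tau=\int\tau(n\tau-p)\,m\,dz
=\int\big\{q\tau-n\tau(1-\tau)\big\}\,m\,dz .
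\]
Therefore
\[
(n+1)\int\tau(1-\tau)\,m\,dz+\int mr\,dN'(e^z)=q\int\tau m\,dz .
\]
Integrate over $(\theta,\omega)$. Since $\int\tau\,d\sigma=p$ by (\ref{laws}),
we obtain $(n+1)\vartheta\leq pq$.

Equality holds if and only if $N$ is affine for almost every $(\theta,\omega)$.
By (\ref{N}), an affine $N$ must be $1+u$. By continuity of the gauge, equality
is thus equivalent to $\|(x,y)\|=\|x\|+\|y\|$ for all $(x,y)\geq0$.
\end{proof}

We shall need the variance inequality of Brascamp and Lieb (1976) without
smoothness or strict convexity. For a convex function $W$, let $W''$ denote its
Hessian in the sense of Aleksandrov. It exists almost everywhere, and it is the
density of the absolutely continuous part of the distributional Hessian, which
is a nonnegative definite matrix measure (Evans and Gariepy, 1992, Chapter 6).

\begin{lem}[Brascamp--Lieb inequality]
\label{lem.BL}
Let $W$ be convex on an open convex set $\Omega$, with
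$\int_\Omega e^{-W}<\infty$. Let $h$ be locally Lipschitz, with
$\int_\Omega h^2e^{-W}<\infty$. Suppose that $\Psi\geq0$ is measurable and that,
at almost every point,
\[
(v\cdot\nabla h)^2\leq\Psi\,W''[v,v]\qquad\text{for all }v .
\]
Then $\min_{c\in\RR}\int_\Omega(h-c)^2e^{-W}\leq\int_\Omega\Psi e^{-W}$.
\end{lem}

\begin{proof}
Suppose first that $h$ and $W$ are smooth and $W''$ is positive definite. The
hypothesis then says that $\nabla h\cdot(W'')^{-1}\nabla h\leq\Psi$, and the
conclusion is the classical inequality; see Bobkov and Ledoux (2000) for its
statement on convex domains.

In general we may assume that $\int_\Omega\Psi e^{-W}<\infty$. Let $D$ be open
and convex, with compact closure in $\Omega$. For a mollifier
$\chi_\varepsilon$, put
\[
h_\varepsilon=h*\chi_\varepsilon,\qquad
\Psi_\varepsilon=\Psi*\chi_\varepsilon,\qquad
W_\varepsilon=W*\chi_\varepsilon+\varepsilon|\cdot|^2 .
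\]
On $D$ we have $W_\varepsilon''\geq W''*\chi_\varepsilon+2\varepsilon I$. The
Cauchy--Schwarz inequality then gives
$(v\cdot\nabla h_\varepsilon)^2\leq\Psi_\varepsilon W_\varepsilon''[v,v]$. Apply
the smooth case on $D$ and let $\varepsilon\to0$. The functions $h_\varepsilon$
and $W_\varepsilon$ converge uniformly on $D$, and $\Psi_\varepsilon$ converges
in $L^1(D)$. Finally, let $D$ increase to $\Omega$.
\end{proof}

We apply this lemma in the coordinates $y=e^\eta$, on the open convex set
$\Omega=\{\eta\in\RR^l:\|e^\eta\|<1\}$. For a function $h$ on $\Sigma$, write
\[
\E_yh:=\frac1{pV(y)}\int h\big(L(\theta,y)\theta,y\big)L(\theta,y)^p\,\nu_1(d\theta)
=\E\big(h(X^*,Y)\mid Y=y\big).
\]
Call $y$ \emph{regular} if, for $\nu_1$-almost every $\theta$, the gauge is
differentiable at $(L(\theta,y)\theta,y)$ and $L(\theta,\cdot)$ is
differentiable at $y$. By (\ref{laws}), the concavity of $L(\theta,\cdot)$ and
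Fubini's theorem, $e^\eta$ is regular for almost every $\eta\in\Omega$. At the
boundary points in question, $\tau\geq1-\|y\|>0$. For $v\in\RR^l$ we may
therefore define
\[
s_v:=\frac1\tau\sum_{j=1}^lb_jy_jv_j .
\]
If $\tau=1$, then $b=0$ and $s_v=0$, and we read $s_v^2/(1-\tau)$ as zero.

The second assertion of the next lemma is an infinitesimal inequality of
log-Brunn--Minkowski type; compare Kolesnikov and Milman (2022). Its proof uses
coordinatewise geometric means, as in Bollob\'as and Leader (1995),
Cordero-Erausquin, Fradelizi and Maurey (2004) and Saroglou (2015).

\begin{lem}[First and second variation of the sections]
\label{lem.curvature}
Let $f$ be bounded and continuous. The function
$\eta\mapsto\int_{K_y}f\,d\mu_1$, where $y=e^\eta$, is locally Lipschitz on
$\Omega$, and the function $H(\eta)=-\log V(e^\eta)$ is convex. For almost every
$\eta$ and all $v$, with derivatives taken in $\eta$,
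\begin{equation}
\label{variation}
\partial_v\int_{K_y}f\,d\mu_1=-pV(y)\,\E_y(s_vf),\qquad
H''[v,v]\geq p\,\E_y\frac{s_v^2}{1-\tau}.
\end{equation}
\end{lem}

\begin{proof}
We have
\[
\int_{K_y}f\,d\mu_1=\int\!\int_0^{L(\theta,y)}f(r\theta)\,r^{p-1}dr\,\nu_1(d\theta),
\]
and $L(\theta,\cdot)$ is locally Lipschitz and locally bounded away from zero,
uniformly in $\theta$. This gives the Lipschitz property. At a regular $y$,
differentiation of $\|(L(\theta,y)\theta,y)\|=1$ gives $\partial_v\log L=-s_v$.
The first formula in (\ref{variation}) follows by dominated convergence.

Next, let $\eta\pm\varepsilon v\in\Omega$ and $y_\pm=ye^{\pm\varepsilon v}$, and
consider the compact set
\[
M=\big\{\sqrt{x_+x_-}:\ x_+\in K_{y_+},\ x_-\in K_{y_-}\big\}.
\]
In the coordinates $\log x$, the density of $\mu_1$ is the exponential of an
affine function. The Pr\'ekopa--Leindler inequality therefore gives
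\begin{equation}
\label{PL}
\mu_1(M)\geq\sqrt{V(y_+)V(y_-)} .
\end{equation}
Geometric means do not exceed arithmetic means, and $K$ is a convex corner, so
$M\subset K_y$. Hence the continuous function $H$ is convex.

We now refine this inclusion. Let $y$ be regular and let $H$ be twice
differentiable at $\eta$ in the sense of Aleksandrov. Take $x=L(\theta,y)\theta$
such that the gradient $(a,b)$ exists at $(x,y)$. If $ux=\sqrt{x_+x_-}\in M$,
then the Cauchy--Schwarz inequality and (\ref{support}) give
\[
u\tau=a\cdot\sqrt{x_+x_-}\leq\sqrt{(a\cdot x_+)(a\cdot x_-)}
\leq\sqrt{(1-b\cdot y_+)(1-b\cdot y_-)}=:\tau w_\varepsilon .
\]
Integrating in polar coordinates, we get
$\mu_1(M)\leq V(y)\,\E_yw_\varepsilon^p$. Together with (\ref{PL}), this yields
\begin{equation}
\label{Fatou}
\E_y(1-w_\varepsilon^p)\leq1-\frac{\sqrt{V(y_+)V(y_-)}}{V(y)}
=\frac{\varepsilon^2}2H''[v,v]+o(\varepsilon^2).
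\end{equation}
Here $w_\varepsilon\leq1$, because
$\tau w_\varepsilon\leq1-b\cdot(y_++y_-)/2\leq\tau$. At each fixed boundary
point, Taylor expansion gives
\[
1-w_\varepsilon^p=\frac{p\varepsilon^2}2
\Big\{s_v^2+\frac1\tau\sum_jb_jy_jv_j^2\Big\}+o(\varepsilon^2).
\]
The numbers $b_jy_j$ are nonnegative and add up to $1-\tau$, so
$\sum_jb_jy_jv_j^2\geq\tau^2s_v^2/(1-\tau)$. The expression in braces is
therefore at least $s_v^2/(1-\tau)$. Divide (\ref{Fatou}) by $\varepsilon^2$ and
apply Fatou's lemma.
\end{proof}

The Brascamp--Lieb inequality for the law of $Y$ itself gives the first estimate
below. The sharp constant requires the second, for which the density $V$ is
replaced by $V^{1+2/p}$.

\begin{lem}[Variance of a regression function]
\label{lem.variance}
Let $f$ be bounded and continuous with $\E f(X)=0$, and let $g=Pf$. Then
\begin{align}
\E g(Y)^2&\leq|f-g|_\Sigma^2,\label{var0}\\
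\big\{p(p+2)-\vartheta\big\}\,\E g(Y)^2&\leq|pf-(p+1)g|_\Sigma^2.\label{var1}
\end{align}
\end{lem}

\begin{proof}
For the moment, do not assume that $f$ has mean zero. Let $d\in\{0,1\}$, and
define on $\Omega$
\[
h=gV^{-d/p}=V^{-1-d/p}\int_{K_y}f\,d\mu_1,\qquad
W=\Big(1+\frac{2d}p\Big)H-\sum_jq_j\eta_j .
\]
Then $e^{-W}d\eta=V^{1+2d/p}d\mu_2$ and $\int h^2e^{-W}=\E g(Y)^2<\infty$. By
Lemma \ref{lem.curvature}, applied to $f$ and to the constant $1$,
\[
\partial_vh=-V^{-d/p}\,\E_y\big[s_v\{pf-(p+d)g\}\big],\qquad
W''[v,v]\geq(p+2d)\,\E_y\frac{s_v^2}{1-\tau}.
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem.BL} applies with
\[
\Psi=\frac{V^{-2d/p}}{p+2d}\,\E_y\big[(1-\tau)\{pf-(p+d)g\}^2\big].
\]
Evaluating $\int\Psi e^{-W}$ by means of (\ref{laws}), we find
\begin{equation}
\label{twisted}
\min_{c'\in\RR}\E\big(g(Y)-c'V(Y)^{d/p}\big)^2
\leq\frac{|pf-(p+d)g|_\Sigma^2}{p(p+2d)} .
\end{equation}

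Now assume that $\E f(X)=0$. The case $d=0$ is (\ref{var0}). For $d=1$, choose
the constant $c$ so that $g(Y)+c$ is orthogonal to $V(Y)^{1/p}$, and apply
(\ref{twisted}) to $f+c$. The minimum is then attained at $c'=0$. Writing
$A=p(p+2)$, we obtain
\[
A\big\{\E g(Y)^2+c^2\big\}\leq|pf-(p+1)g-c|_\Sigma^2
\leq\big\{|pf-(p+1)g|_\Sigma+|c|\sqrt\vartheta\big\}^2 .
\]
Lemma \ref{lem.slices} shows that $\vartheta<A$. By the Cauchy--Schwarz
inequality, the last expression is at most
\[
A\Big\{\frac{|pf-(p+1)g|_\Sigma^2}{A-\vartheta}+c^2\Big\}.
\]
The terms in $c^2$ cancel, and (\ref{var1}) follows.
\end{proof}

\begin{theo}
\label{theo.general}
Let $(X,Y)$ have density proportional to
$\prod_ix_i^{p_i-1}\prod_jy_j^{q_j-1}$ on a convex corner $K$, where all
$p_i,q_j>0$. Then all the assertions of Theorem \ref{theo.main} hold with
$p=\sum_ip_i$ and $q=\sum_jq_j$.
\end{theo}

\begin{proof}
Let $\lambda=R(X,Y)^2$. For bounded continuous $f$ of mean zero and $g=Pf$,
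(\ref{var0}) and (\ref{iso1}) give
\[
\E g(Y)^2\leq q\,\E\big(f(X)-g(Y)\big)^2=q\big\{\E f(X)^2-\E g(Y)^2\big\}.
\]
Such functions are dense among the functions of mean zero, so
$\lambda\leq q/(q+1)$. Interchanging the blocks gives $\lambda\leq p/(p+1)$.
Thus
\begin{equation}
\label{apriori}
\xi:=\frac\lambda{1-\lambda}\leq p .
\end{equation}
Inequality (\ref{main}) is equivalent to $\xi\leq\xi_0$, where
$\xi_0:=pq/(n+1)$.

On functions of mean zero, $QP$ is a nonnegative self-adjoint operator of norm
$\lambda$. Hence there are bounded continuous functions $f_j$, of mean zero and
variance one, such that
\[
e_j:=QPf_j-\lambda f_j\longrightarrow0\qquad\text{in }L^2(X).
\]
With $g_j=Pf_j$, it follows that
\[
\E g_j(Y)^2\to\lambda,\qquad
\E\big(f_j(X)-g_j(Y)\big)^2\to1-\lambda,\qquad
\E\big(Qg_j(X)-g_j(Y)\big)^2\to\lambda(1-\lambda).
\]
Since $(1+\xi)\lambda=\xi$, the identity
\[
pf_j-(p+1)g_j=(p-\xi)(f_j-g_j)+(1+\xi)(Qg_j-g_j)-(1+\xi)e_j
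\]
holds on $\Sigma$. The last term is negligible: $e_j$ depends on $x$ only, so
(\ref{laws}) gives $|e_j|_\Sigma^2\leq q\,\E e_j(X)^2\to0$. To the other two
terms we apply
\[
\tau(1-\tau)(\alpha+\beta)^2
=(1-\tau)\alpha^2+\tau\beta^2-\{(1-\tau)\alpha-\tau\beta\}^2
\leq(1-\tau)\alpha^2+\tau\beta^2 .
\]
The resulting integrals are those in (\ref{iso1}) and (\ref{iso2}). Letting
$j\to\infty$ in (\ref{var1}), we arrive at
\[
\{p(p+2)-\vartheta\}\lambda
\leq q(p-\xi)^2(1-\lambda)+p(1+\xi)^2\lambda(1-\lambda),
\]
that is,
\[
\{p(p+2)-\vartheta\}\,\xi\leq q(p-\xi)^2+p\xi(1+\xi).
\]
Subtract $\{p(p+2)-\xi_0\}\xi$ from both sides. The right-hand side becomes
$n\xi^2-\{p(n+1)+n\xi_0\}\xi+p(n+1)\xi_0$, which factorizes, and we obtain
\begin{equation}
\label{final}
(\xi_0-\vartheta)\,\xi\leq(\xi_0-\xi)\big\{p(n+1)-n\xi\big\}.
\end{equation}
The left-hand side is nonnegative by Lemma \ref{lem.slices}, and the factor in
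braces is at least $p$ by (\ref{apriori}). Therefore $\xi\leq\xi_0$. If
$\xi=\xi_0$, then (\ref{final}) forces $\vartheta=\xi_0$, and $K$ splits by
Lemma \ref{lem.slices}.

Conversely, suppose that $K$ splits. We argue as in Papadatos and Xifara (2013).
The pair $(\|X\|,\|Y\|)$ has density proportional to $r^{p-1}t^{q-1}$ on the
triangle $r+t\leq1$. This pair and the directions of $X$ and $Y$ are mutually
independent, and
\[
\E\big(\|X\|^j\mid Y\big)=\frac p{p+j}(1-\|Y\|)^j,\qquad
\E\big(\|Y\|^j\mid X\big)=\frac q{q+j}(1-\|X\|)^j .
\]
Thus $QP$ vanishes on the orthogonal complement of the functions of $\|X\|$, and
it preserves the polynomials in $\|X\|$ of degree at most $j$. Being
self-adjoint, it has the orthogonal polynomials of $\|X\|$ as eigenfunctions,
with eigenvalues $pq/((p+j)(q+j))$. These polynomials are complete in
$L^2(\|X\|)$. Among $j\geq1$, the eigenvalue is largest only at $j=1$. This
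gives equality in (\ref{main}), and shows that an optimal $f$ is affine in
$\|X\|$. Likewise, an optimal $g$ is affine in $\|Y\|$. The slopes have opposite
signs, since $\|X\|$ and $\|Y\|$ are negatively correlated.
\end{proof}

Theorem \ref{theo.main} is the case in which every $p_i$ and $q_j$ equals one.

\section{Proof of Theorem \ref{theo.one}}
\label{sec.3}

We again use Lemma \ref{lem.BL} in logarithmic coordinates. Here it yields a
weighted Poincar\'e inequality on the orthant, of the kind studied by Kolesnikov
and Milman (2016).

Let $\mu$ be the law of $Y$, and let $\kappa(x,y)$ be the density of $(X,Y)$
with respect to $dx\,\mu(dy)$. Take a smooth log-concave probability density
$\chi$ with compact support in $(0,\infty)^p$, and consider the normalized
densities
\[
\kappa_\varepsilon(x,y)=c_\varepsilon\int\kappa(x+\varepsilon u,y)\chi(u)\,du,
\qquad x\in(0,\infty)^p .
\]
They are nonincreasing in each $x_i$. Their $x$-marginals are log-concave,
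because convolution preserves log-concavity. They converge to $\kappa$ in $L^1$
as $\varepsilon\to0$. It suffices to bound the correlations of bounded
functions, and these pass to the limit. We may therefore assume that $\kappa$ is
smooth in $x$, and that it and each of its $x$-derivatives are bounded uniformly
in $(x,y)$.

Let $g$ be bounded, and put $m_j(x)=\int g(y)^j\kappa(x,y)\mu(dy)$ for
$j=0,1,2$. The set $G=\{m_0>0\}$ is open and convex, and it is closed under
decreasing the coordinates within $(0,\infty)^p$. Hence $\log G$ is convex as
well. On $G$ define
\[
f=\frac{m_1}{m_0}=\E(g(Y)\mid X=x),\qquad S=m_2-\frac{m_1^2}{m_0}\geq0 .
\]
Differentiation gives
\[
m_0\,\partial_if=\int(g-f)\,\partial_i\kappa\,d\mu,\qquad
\partial_iS=\int(g-f)^2\,\partial_i\kappa\,d\mu .
\]
Since $\partial_i\kappa\leq0$, we have $\partial_iS\leq0$, and the
Cauchy--Schwarz inequality gives
\begin{equation}
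\label{CS}
(m_0\,\partial_if)^2\leq|\partial_im_0|\,|\partial_iS| .
\end{equation}

Let $x=e^\eta$ and $W(\eta)=-\log m_0(e^\eta)-\sum_i\eta_i$. As $m_0$ is
log-concave and nonincreasing,
\[
W''[v,v]\geq\sum_iv_i^2\,\frac{x_i|\partial_im_0|}{m_0}.
\]
Together with (\ref{CS}), this shows that
\[
\Big(\sum_iv_ix_i\partial_if\Big)^2\leq W''[v,v]\sum_i\frac{x_i|\partial_iS|}{m_0}.
\]
Lemma \ref{lem.BL} now yields
\[
\Var f(X)\leq\sum_{i=1}^p\int_Gx_i|\partial_iS|\,dx\leq p\int_GS\,dx
=p\big\{\Var g(Y)-\Var f(X)\big\}.
\]
For the second inequality, note that a line parallel to a coordinate axis meets
$G$, if at all, in an interval $(0,\ell)$, and that on this interval
$\int_0^\ell u|S'(u)|\,du=\int_0^\ell\{S(u)-S(\ell-)\}\,du$. We conclude that
$\Var\E(g(Y)\mid X)\leq\frac p{p+1}\Var g(Y)$, which is (\ref{one}).

Suppose next that $(X,Y)$ has a log-concave density that is even in each $x_i$.
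Then $(|X_1|,\ldots,|X_p|)$ and $Y$ satisfy the hypotheses just used. The signs
of $X$ are independent of this pair, so (\ref{one}) holds for $(X,Y)$.

For sharpness, let $E_1,\ldots,E_{p+1}$ be independent standard exponential
variables, and take $X=(E_1,\ldots,E_p)$ and $Y=E_1+\cdots+E_{p+1}$. Given $Y$,
the vector $X$ is uniform on a simplex, and
$\rho(E_1+\cdots+E_p,Y)=\sqrt{p/(p+1)}$. If the coordinates of $X$ are given
independent random signs, the joint density becomes proportional to $e^{-y}$ on
$\{|x_1|+\cdots+|x_p|\leq y\}$, which is log-concave. For $q>1$, append
independent normal coordinates to $Y$. \qed

\section{Concluding Remarks}
\label{sec.4}

\begin{rem}[Order statistics under convex constraints]
Let $D$ be the vector of the spacings of a uniform sample of size $n$, with the
spacing $U_{i+1:n}-U_{i:n}$ omitted. Let $\Phi:\RR^n\to\RR$ be convex, and
nondecreasing in each coordinate on $[0,\infty)^n$, and suppose that
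$\PP(\Phi(D)\leq c)>0$. Given this event, $D$ is uniform on a convex corner.
Under the conditional law, therefore,
\[
R\big((U_{1:n},\ldots,U_{i:n}),(U_{i+1:n},\ldots,U_{n:n})\big)
\leq\sqrt{\frac{i(n-i)}{(i+1)(n-i+1)}} .
\]
One may, for instance, bound the sum of squares of the coordinates of $D$. One
may also impose lower bounds on any of the differences $U_{s:n}-U_{r:n}$ with
$r\leq i<s$. Such conditioning usually destroys both the Markov property and the
PRP, but it cannot increase the maximal correlation of the two blocks.
\end{rem}

\begin{rem}[Arbitrary ranks and unequal distributions]
Let $Z_1,\ldots,Z_n$ be independent, with positive continuous densities
$w_1,\ldots,w_n$ on a common open interval, and suppose that each ratio
$w_{k+1}/w_k$ is nondecreasing. Then, \emph{conditionally on}
$Z_1<\cdots<Z_n$,
\begin{equation}
\label{MLR}
R(Z_i,Z_j)\leq\sqrt{\frac{i(n+1-j)}{j(n+1-i)}},\qquad1\leq i<j\leq n .
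\end{equation}
Equal densities give back the bound in (\ref{TSM}). Another example is the
posterior law, under a flat prior, of ordered normal means, when the variances
are known and equal and the observations are in the correct order.

To prove (\ref{MLR}), put
\[
\alpha_k(s)=\PP(Z_1<\cdots<Z_k<s)^{1/k},\qquad
\beta_k(s)=\PP(s<Z_{k+1}<\cdots<Z_n)^{1/(n-k)}.
\]
We claim that $\alpha_k'/w_k$ is nonincreasing. For $k=1$ it is constant. If the
claim holds for $k$, then $w_{k+1}/\alpha_k'=\phi(\alpha_k)$ with $\phi$
nondecreasing. Since $\alpha_{k+1}^{k+1}=\int_0^{\alpha_k}u^k\phi(u)\,du$, the
ratio $(\alpha_{k+1}/\alpha_k)^{k+1}=\int_0^1u^k\phi(\alpha_ku)\,du$ is
nondecreasing. Hence
$\alpha_{k+1}'/w_{k+1}=(\alpha_k/\alpha_{k+1})^k/(k+1)$ is nonincreasing, which
proves the claim. By reflection, $-\beta_k'/w_{k+1}$ is nondecreasing.

It follows that $-\beta_k'/\alpha_k'$ is nondecreasing, so $\beta_k$ is a
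decreasing concave function of $\alpha_k$. The conditional density of
$(\alpha_k(Z_k),\beta_k(Z_{k+1}))$ is proportional to $x^{k-1}y^{n-k-1}$ on the
convex corner below the graph of this function. Theorem \ref{theo.general} gives
\[
R(Z_k,Z_{k+1})^2\leq\frac{k(n-k)}{(k+1)(n-k+1)} .
\]
The conditioned sequence is a Markov chain. Multiplying these bounds over
$k=i,\ldots,j-1$ gives (\ref{MLR}).
\end{rem}

\begin{rem}[A characterization of the simplex]
Let $Z$ be uniform on a convex corner in $\RR^n$, $n\geq2$. By Theorem
\ref{theo.main}, the maximal correlation of any coordinate with the vector of
the remaining ones is at most $\sqrt{(n-1)/(2n)}$. If equality holds for every
coordinate, then the coordinates split off from the gauge one at a time, and the
gauge is linear. Equality for all coordinates thus characterizes the simplices
$\{z\geq0:c_1z_1+\cdots+c_nz_n\leq1\}$ with $c_i>0$.
\end{rem}

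\begin{rem}[Other degrees of convexity]
Let $\alpha>0$, and let $(X,Y)$ be uniform on a set in
$[0,\infty)^p\times[0,\infty)^q$ whose image under $z\mapsto z^\alpha$ is a
convex corner. The image law has the form (\ref{weights}), with all $p_i$ and
$q_j$ equal to $1/\alpha$. Theorem \ref{theo.general} gives
\[
R(X,Y)^2\leq\frac{pq}{(p+\alpha)(q+\alpha)},
\]
with equality for the positive part of the $\ell_\alpha$ ball. For $p=q=1$ and
$\alpha=2$, the bound on $R$ is the classical value $1/3$ for the disc. For
$\alpha<1$ the set need not be convex.
\end{rem}

\begin{rem}[The two-block Gibbs sampler]
The sampler that alternately redraws $Y$ given $X$ and $X$ given $Y$ has
transition operator $QP$ on the first block. Its spectral gap is $1-R(X,Y)^2$;
see Liu, Wong and Kong (1994). For the uniform law on any convex corner or
unconditional convex body in $\RR^p\times\RR^q$, this gap is therefore at least
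\[
\frac{p+q+1}{(p+1)(q+1)} .
\]
The estimate involves no diameter or condition number, and Theorem
\ref{theo.main} identifies all the bodies in this class with the smallest gap.
\end{rem}

\begin{rem}[The role of the hypotheses]
Both conditions in Definition \ref{def.corner} are needed. The maximal
correlation approaches one for thin rectangles along the diagonal, which are
convex. It also does so for thin L-shaped sets along the axes, which are closed
under decreasing the coordinates.

For blocks that do not exhaust the coordinates, the simplex is no longer
extremal. In the simplex of $\RR^{m+2}$, two coordinates have maximal
correlation $1/(m+2)$. In the corner $\max\{x,y\}+z_1+\cdots+z_m\leq1$, the pair
$m(X,Y)$ converges, together with its moments, to $(GU_1,GU_2)$ as
$m\to\infty$. Here $G$ is gamma with shape $3$, the $U_i$ are uniform, and the
three are independent. The limiting correlation is $3/7$.

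Finally, (\ref{main}) does not extend to the lattice points of a general corner,
although it holds for those of the standard simplices, which correspond to
sampling without replacement. The uniform law on the four nonnegative integer
solutions of $x+2y\leq2$ has $R^2=1/3>1/4$.
\end{rem}

Two questions remain open. The first concerns a log-concave density on
$\RR^p\times\RR^q$ that is even in every coordinate. Theorem \ref{theo.one},
applied to the smaller block, gives $1-R^2\geq1/(\min\{p,q\}+1)$. The uniform
law on the $\ell_1$ ball shows that this is optimal to within a factor of two.
We do not know whether (\ref{main}) itself holds for all such densities; the
second inequality in (\ref{variation}) is the step that does not carry over.

The second question is whether (\ref{main}) holds for convex bodies that are
only invariant under $x\mapsto-x$ and under $y\mapsto-y$. Logarithmic
coordinates are not available there, and both Lemma \ref{lem.curvature} and its
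use in Lemma \ref{lem.variance} would need a substitute.

\end{document}
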